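\documentclass[aps,pre]{revtex4}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}

\begin{document}
\title{The price of redemption: how much of a sparse network must be read}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a sparse block model with branching ratio $c>1$, the non-backtracking matrix reveals the communities once the modulus $\mu$ of its leading informative eigenvalue exceeds $\sqrt c$. This uses the whole network. We ask whether a small part would do, if the algorithm may choose adaptively which vertices to inspect. We consider block models on graphs and uniform hypergraphs with fixed parameters, prescribed group sizes, and the same mean degree in each group. If $\mu<c^{3/4}$, we prove that there is a $\delta>0$ such that no algorithm inspecting $\delta n$ of the $n$ vertices can detect the communities reliably or label the vertices better than chance, whatever its running time. The threshold is exact: if $\mu\ge c^{3/4}$, then $o(n)$ queries suffice for detection. As a consequence, approximating the maximum cut of a bounded-degree graph within a factor $0.87$ takes $\Omega(n)$ queries. The Goemans--Williamson ratio $0.878\ldots$ is therefore unattainable in sublinear time.
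\end{abstract}

\maketitle

The question of when communities can be found in a sparse network has a precise spectral answer. Krzakala et al.~\cite{redemption} predicted that the non-backtracking matrix $B$ of a stochastic block model has its uninformative eigenvalues in a disk of radius $\sqrt c$, and that any community eigenvalue outside this disk yields a useful labeling. Bordenave, Lelarge and Massouli\'e~\cite{blm} made this picture rigorous, and Stephan and Zhu~\cite{stephanzhu} extended it to hypergraphs. For two symmetric groups, the resulting threshold is the best possible~\cite{decelle,mns1,massoulie,mns2}.

These results assume that the entire network is at hand. A large network is often available only through a crawler, which asks for the neighbors of one vertex at a time and decides from the answers where to go next. When the clusters are nearly disconnected expanders, little more than $\sqrt n$ such queries are enough~\cite{cps,ckkmp,gklms,kkw}. The corresponding lower bounds are of order $\sqrt n$~\cite{gr} or $n^{1/2+\Omega(\epsilon)}$ at noise level $\epsilon$~\cite{yoshida,ckkmp}. The closest of them to our setting is that of Chiplunkar et al.~\cite{ckkmp}, for noisy edge parities on a random regular graph. Query budgets have also been studied for exact recovery from a noisy oracle~\cite{basu}. Linear lower bounds, due to Bogdanov, Obata and Trevisan~\cite{bot}, come from a different source: systems of three-variable parity equations, whose solutions leave no pairwise correlations for a spectral method to use. These works leave open whether communities that are spectrally visible can always be found from a vanishing fraction of the network.

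We show that they cannot, and we find exactly where this happens. There is a second circle in the spectrum of $B$, of radius $c^{3/4}$. Communities whose leading eigenvalue lies between the two circles are found in polynomial time from the whole network, but every algorithm must read a positive fraction of it to detect them. On or outside the second circle, a vanishing fraction is enough for detection. The lower bound is unconditional and allows arbitrary adaptivity.

It also has consequences for worst-case inputs. The best linear lower bound for Max-Cut that we know of rules out approximation ratios above $16/17$~\cite{bot}. We rule out $0.87$, which is below the ratio that semidefinite programming achieves in polynomial time~\cite{gw}.

The main difficulty is that a crawler making $\delta n$ queries closes linearly many cycles, and may steer by all of them. The usual second moment calculation does not allow for this. We replace it by a potential function that splits the strength of each edge into two factors. One is small enough that adaptivity does not matter. The other is controlled by a norm bound that holds for every set the crawler could read. Tracking a hierarchy of Fourier coefficients by martingales is an idea from Girish, Tal and Wu~\cite{gtw}. Our weights on the levels of the hierarchy resemble those of Kapralov and Krachun~\cite{kk}, and our sum over subgraphs is related to the loop series of Chertkov and Chernyak~\cite{loops}.

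\section{Crawling and Sparse Networks}

A \emph{query} names a vertex and returns all edges containing it. Algorithms may be randomized and adaptive, and they know the parameters of the model.

Consider first two groups of equal size, with edge probabilities $\cin/n$ within groups and $\cout/n$ between them. Put $c=(\cin+\cout)/2$, $\mu=|\cin-\cout|/2$ and $\theta=\mu/c$. The exponent $3/4$ can be guessed as follows. Reading a ball of radius $r$ costs about $c^r$ queries, and reveals on average about $c^{2r}/n$ cycles of length $2r$ through its center. The communities change this number by a fraction $\theta^{2r}$. The information gained per query is thus about $(c\theta^4)^r/n$. Large balls pay off when $c\theta^4>1$, that is, when $\mu>c^{3/4}$. The running example of~\cite{redemption}, with $\cin=5$ and $\cout=1$, has $\sqrt c<\mu=2<c^{3/4}\approx 2.28$.

We prove this prediction in the following general model. Fix integers $q,k\ge2$, positive rational numbers $\pi_1,\dots,\pi_q$ with sum $1$, and $d>0$. Fix also a symmetric function $\psi:[q]^k\to[0,\infty)$ with
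\begin{equation}\label{eq:equal}
\sum_{a_2,\dots,a_k}\psi(a,a_2,\dots,a_k)\,\pi_{a_2}\cdots\pi_{a_k}=1\qquad\text{for every }a .
\end{equation}
Let $g:[n]\to[q]$ be a uniformly random partition into groups of sizes $\pi_an$, where $n$ is such that these are integers. Each $k$-set $\{v_1,\dots,v_k\}$ is an edge independently with probability
\[
d\,(k-1)!\,\psi(g_{v_1},\dots,g_{v_k})/n^{k-1}.
\]
Graphs are the case $k=2$. Condition~\eqref{eq:equal} says that every group has mean degree $d$, so degrees say nothing about the groups. The \emph{null model} has $\psi\equiv1$. We assume that the branching ratio $c=(k-1)d$ exceeds $1$.

Let $P_{ab}$ be the part of the sum~\eqref{eq:equal} with $a_2=b$. This Markov matrix is reversible with respect to $\pi$. It has eigenfunctions $\phi_0=1,\phi_1,\dots,\phi_{q-1}$, orthonormal in $L^2(\pi)$, with eigenvalues $1,\nu_1,\dots,\nu_{q-1}$. Set
\[
\theta=\max_{i\ge1}|\nu_i|,\qquad \mu=c\theta .
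\]
The numbers $c\nu_i$ that lie outside the disk of radius $\sqrt c$ are the limits of the informative eigenvalues of $B$~\cite{blm,stephanzhu}. We will not need this fact.

The \emph{advantage} of a test is the difference between its acceptance probabilities under the block model and the null model. The \emph{correlation} of a labeling $\hat g:[n]\to[q]$ is
\[
\max_{a,b}\ \frac1n\,\Big|\,\#\{v:g_v=a,\ \hat g_v=b\}-\pi_a\,\#\{v:\hat g_v=b\}\Big| .
\]

\begin{theorem}\label{thm:main}
In this model the following hold as $n\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $\mu<c^{3/4}$. There are constants $\delta_0,C>0$ such that, for each fixed $\delta\in(0,\delta_0]$, every algorithm making at most $\delta n$ queries has advantage at most $C\sqrt\delta+o(1)$. The correlation of any labeling it outputs tends to $0$ in probability.
\item[(b)] Suppose $\mu\ge c^{3/4}$. Then some algorithm making $o(n)$ queries has advantage $1-o(1)$.
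\item[(c)] Suppose $\mu>c^{3/4}$. Then for every $\delta>0$, some polynomial-time algorithm making at most $\delta n$ queries outputs a labeling whose correlation exceeds a positive constant with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Part (a) supplies hard instances for several classical problems.

\begin{theorem}\label{thm:cut}
For each problem below there is a constant $\Delta$ with the following property. On graphs with $n$ vertices, at least $n$ edges and maximum degree at most $\Delta$, any algorithm that solves the problem with probability $2/3$ makes $\Omega(n)$ queries.
\begin{enumerate}
\item[(a)] Distinguish graphs with a cut containing at least $2/3$ of the edges from graphs in which every cut contains less than $0.58$ of them.
\item[(b)] For fixed $0<\epsilon<1/4$, do the same with the fractions $1/2+\epsilon$ and $1/2+4\epsilon^2$.
\item[(c)] Distinguish $3$-colorable graphs from graphs in which every $5$-coloring has at least $\gamma n$ monochromatic edges, where $\gamma>0$ is a suitable absolute constant. The same holds with $4$ and $15$ colors.
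\end{enumerate}
\end{theorem}

The ratio in (a) is $0.87$, so problem (a) is solvable in polynomial time~\cite{gw}. So is problem (b) for small $\epsilon$, since a cut of value $1/2+\Omega(\epsilon/\log(1/\epsilon))$ can be found efficiently~\cite{cw}.

The next three sections prove Theorem~\ref{thm:main}(a), and assume $c\theta^4<1$ throughout. The letter $C$ denotes constants that depend on the model but not on $n$, $\delta$ or the algorithm.

\section{Replacing the Network by a Forest}\label{sec:forest}

We first recast crawling as sampling with replacement. We say \emph{vertex} for the network and \emph{node} for the following forest.

Take an infinite sequence of independent Galton--Watson trees. Each node has a $\mathrm{Poisson}(d)$ number of \emph{broods}, and each brood consists of $k-1$ children. Each node $x$ has a label $\sigma_x\in[q]$. Root labels have law $\pi$. Given that a node has label $a$, its broods are labeled independently, with the law given by the summand in~\eqref{eq:equal}. Each node also has a \emph{name} in $[n]$. Under $\PP$, the names are drawn independently and uniformly from the groups $g^{-1}(\sigma_x)$. Under $\QQ$, they are independent and uniform on $[n]$.

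A \emph{strategy} repeatedly \emph{opens} either the next root or a brood of an open node. After each opening it \emph{reads} the names of the new nodes one at a time. It never sees labels.

A strategy can simulate a crawler. To answer the first query at $v$, choose an open node named $v$ and open all its broods. Each brood, together with $v$, proposes an edge. Discard the proposal if it repeats a vertex or contains a previously queried vertex. Return the remaining proposals, along with the edges through $v$ found earlier. If the crawler asks for a vertex it has not yet met, we may assume by symmetry that this vertex is uniform among those not yet met. We produce it by opening roots until such a name appears.

Given $g$, each $k$-set is proposed at the first query to one of its members a Poisson number of times, independently, and the mean is its edge probability $\xi$. Changing every edge probability from $\xi$ to $1-\e^{-\xi}$ changes the law of the network by $O(\sum\xi^3)=o(1)$ in squared Hellinger distance. So, up to $o(1)$ in total variation, $\PP$ simulates the block model and $\QQ$ simulates the null model. For small $\delta$, the simulation of $\delta n$ queries opens at most $(c+3)\delta n$ nodes with probability $1-o(1)$.

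We now put weights on the forest. Fix $c_1>c$ and $\rho<1$ with $\theta^2\sqrt{c_1}<\rho$. Then fix an integer $p\ge2$ such that
\begin{equation}\label{eq:p}
\e^2c_1\theta^2\big(\theta^2\sqrt{c_1}/\rho\big)^{p-1}\le 1/2 ,
\end{equation}
and put $m=2kp+2$. Let $Z_j(x)$ be the number of descendants $j$ generations below $x$, whether open or not. For a node $x$ and a child $y$ of $x$, define
\[
h_x=\sum_{j\ge0}\frac{Z_j(x)}{c_1^{\,j}},\qquad
\lambda_x=h_x^{(p+1)/2},\qquad
f_y=\frac{h_y}{c_1h_x},\qquad
w_y=\rho\sqrt{f_y}.
\]
We regard $w_y$ as the weight of the edge from $y$ to its parent. The recursion $h_x=1+c_1^{-1}\sum_yh_y$ shows that $x$ has at most $c_1h_x$ children, that $h_y\le c_1h_x$, and that $\sum_yf_y\le1$. Together with~\eqref{eq:p}, this gives
\begin{equation}\label{eq:split}
\sum_{y\text{ child of }x}w_y^2\le\rho^2,
\qquad\qquad
\frac{\theta^{2p}}{w_y^{\,p-1}}\cdot\frac{\lambda_y}{\lambda_x}\le\frac{f_y}{2\e^2}.
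\end{equation}
These inequalities are the splitting mentioned in the introduction, and they are our only use of $c\theta^4<1$.

We claim that for a suitable constant $C_0$, with probability $1-o(1)$ under both laws, the simulation satisfies
\begin{equation}\label{eq:budget}
\sum_{x\text{ open}}h_x^m\le T:=C_0\,\delta n .
\end{equation}
Indeed, Jensen's inequality gives $h_x^m\le C\sum_j(c/c_1)^j\,(Z_j(x)/c^j)^m$, and the $m$th moments of $Z_j/c^j$ are bounded uniformly in $j$. Fix $j\ge1$ and divide the nodes into classes by their depth modulo $j$. Within a class, the variables $Z_j(x)$ depend on disjoint sets of brood counts, none of which has been examined when $x$ is opened. So in order of opening they are independent copies of $Z_j$. The law of large numbers bounds the contribution of each fixed $j$, and Markov's inequality bounds that of all large $j$. This proves the claim.

We halt the strategy just before any opening that would violate~\eqref{eq:budget}. Thus at most $T$ nodes are ever open. From now on we condition on the shape of the entire forest and on the algorithm's coins. The weights are then fixed, and the strategy is a deterministic function of the names read. All bounds below are uniform in this conditioning.

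It remains to write down the likelihood ratio. Suppose we are about to read node $t$. For each name seen so far, take the most recently read node bearing it, and let $\mathcal R_t$ be the set of these nodes. Say that $t$ \emph{hits} $u\in\mathcal R_t$ if the two have the same name, and that $t$ \emph{misses} if its name is new. Let
\[
J(a,b)=\sum_{i\ge1}\phi_i(a)\phi_i(b)=\frac{\one[a=b]}{\pi_a}-1 .
\]
Under $\PP$, given the labels and the past, $t$ hits $u$ with probability $(1+J(\sigma_u,\sigma_t))/n$, and all new names are equally likely. Dividing by $1/n$, the likelihood factor for this step is
\begin{equation}\label{eq:factor}
1+\sum_{u\in\mathcal R_t}\xi_{ut}\,J(\sigma_u,\sigma_t),
\qquad
\xi_{ut}=\one[t\text{ hits }u]-\frac{\one[t\text{ misses}]}{n-|\mathcal R_t|}.
\end{equation}
Under $\QQ$, each $\xi_{ut}$ has conditional mean zero.

Let $\ba$ assign an index $\ba_x\in\{0,\dots,q-1\}$ to each open node. We write $A$ for the support of $\ba$, and $A'$ for the support of a second such vector $\bb$. At any time, define
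\[
X(\ba)=\Exp_\sigma\Big[\prod_x\phi_{\ba_x}(\sigma_x)\prod_{t\text{ read}}\Big(1+\sum_{u\in\mathcal R_t}\xi_{ut}J(\sigma_u,\sigma_t)\Big)\Big],
\]
where $\Exp_\sigma$ averages over the prior law of the labels on the open forest. Then $L=X(\mathbf 0)$ is the likelihood ratio $d\PP/d\QQ$ of the names read, and $X(\ba)/L$ is the posterior mean of $\prod_x\phi_{\ba_x}(\sigma_x)$.

\section{A Second Moment Method for Adaptive Queries}\label{sec:potential}

We will compare $X(\ba)^2$ with a nonnegative sum $W(A)$ that has no cancellations. Let $\kappa>0$ be a small constant, to be fixed in Section~\ref{sec:loops} in terms of $\rho$ alone. Reading $t$ creates a \emph{round} of \emph{links} $(u,t)$, one for each $u\in\mathcal R_t$, with weights
\[
\omega_{ut}=\kappa\big(\one[t\text{ hits }u]+3/n\big).
\]

Let $\mathcal A$ be a multiset of open nodes, whose elements we call \emph{marks}. Call a set $S$ of edges of the open forest \emph{valid} for $\mathcal A$ if no component of $S$ carries exactly one mark. Isolated nodes count as components. Let $\Pi(\mathcal A)$ be the largest value of $\prod_{y\in S}w_y$ over valid sets, or $0$ if there is none. Define
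\begin{equation}\label{eq:W}
W(A)=\sum_F\Big(\prod_{e\in F}\omega_e\Big)\,\Pi(A+\partial F).
\end{equation}
Here $F$ ranges over sets of links with at most one link from each round, $\partial F$ is the multiset of their endpoints, and $+$ adds multiplicities. Each $W(A)$ is nondecreasing in time, and $W(\emptyset)\ge1$.

The comparison is made through the function
\[
\Lambda(\alpha,s)=\frac{\alpha^{2p}}{s^{p-1}},\qquad \alpha\in\mathbb R,\ s\ge0,
\]
with $\Lambda(0,0)=0$ and $\Lambda(\alpha,0)=\infty$ for $\alpha\ne0$. We abbreviate $\Lambda_\ba=\Lambda(X(\ba),W(A))$. The following inequality is a relative of the two-point inequality of hypercontractivity~\cite{bonami}, with a random normalization.

\begin{lemma}\label{lem:two}
Let $(Y,V)$ take finitely many values, with $\Exp Y=0$ and $V\ge0$. Then
\[
\Exp\,\Lambda(\alpha+Y,\ s+V+\Exp V)\le\Lambda(\alpha,s)+C_p\,\Exp\,\Lambda(Y,V),
\]
where $C_p$ depends only on $p$.
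\end{lemma}

\begin{proof}
We first show that for $s>0$, $v\ge0$ and $r=\alpha^2/s$,
\begin{equation}\label{eq:pointwise}
\Lambda(\alpha+y,s+v)\le\Lambda(\alpha,s)+2p\,\alpha^{2p-1}s^{1-p}\,y+r^pv+C_p\Lambda(y,v).
\end{equation}
The case $v=0$ is trivial. If $0<v\le s$, use
\[
(\alpha+y)^{2p}\le\alpha^{2p}+2p\alpha^{2p-1}y+C(\alpha^{2p-2}y^2+y^{2p})
\]
and divide by $s^{p-1}$. We have $y^{2p}/s^{p-1}\le\Lambda(y,v)$, and Young's inequality gives $Cr^{p-1}y^2\le r^pv+C'\Lambda(y,v)$.

If $v>s$, use $(\alpha+y)^{2p}\le2\alpha^{2p}+Cy^{2p}$ and $(s+v)^{p-1}\ge2s^{p-1}$. The left side of~\eqref{eq:pointwise} is then at most $\Lambda(\alpha,s)+C\Lambda(y,v)$. The linear term has absolute value at most $2p\,r^{p-1/2}\sqrt v\,|y|$, which is at most $r^pv+C'\Lambda(y,v)$ by Young's inequality. This proves~\eqref{eq:pointwise}.

Now put $\tilde s=s+\Exp V$, which we may assume is positive. Apply~\eqref{eq:pointwise} at $\tilde s$ and average. The linear term disappears. Finally, convexity in the second argument gives
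\[
\Lambda(\alpha,\tilde s)+(p-1)(\alpha^2/\tilde s)^p\,\Exp V\le\Lambda(\alpha,s). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:potential}
If $\delta$ is small enough, then at the end of the process
\[
\Exp_\QQ\frac{L^{2p}}{W(\emptyset)^{p-1}}\le\e^{C\delta},
\qquad\qquad
\Exp_\QQ\sum_{\ba:\,|A|=2}\Lambda_\ba\le Cn .
\]
\end{lemma}

\begin{proof}
Let $D\ge3$ be a large constant. Until $D$ is chosen, the constants $C$ do not depend on it. We keep a global clock $\tau$ and a clock $\tau_x$ for each node, all starting at $0$. They advance as follows, where $C_1$ is a constant specified below.
\begin{itemize}
\item Opening a brood of $x$ adds $\sum_yf_y$ to $\tau_x$, the sum being over that brood. It adds $C_1Dh_x^{m-1}/n$ to $\tau$.
\item Reading $t$ adds $1$ to $\tau_t$ and adds $D\lambda_t/n$ to $\tau$.
\end{itemize}
Thus $\tau_x\le2$, and~\eqref{eq:budget} gives $\tau\le CDT/n$. We take $\delta$ so small that $\tau\le1$ and $D(T+1)\le n$. Define
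\[
\Omega(A)=\Big(\frac{D^{|A|}\,|A|!}{n^{|A|}}\Big)^{1/2}\e^{-(|A|+1)\tau}\prod_{x\in A}\lambda_x\e^{-\tau_x},
\qquad
\Phi=\sum_\ba\Omega(A)\,\Lambda_\ba .
\]
Initially $\Phi=1$. We show that $\Phi$ is a supermartingale under $\QQ$. Both bounds then follow, since $\Omega(\emptyset)=\e^{-\tau}$ and $\Omega(A)\ge1/(Cn)$ for $|A|=2$.

In each step we first advance the clocks and then update $X$ and $W$. We bound the increase in $\Phi$ by multiples of the old terms $\Omega(A')\Lambda_\bb$, and check that the clocks pay for the total \emph{charge} to each term. For a given $\bb$, put
\[
\beta=\big(D(|A'|+1)/n\big)^{1/2}\le1 .
\]
Whenever $A$ and $A'$ differ in at most $k$ nodes, the definition of $\Omega$ gives
\begin{equation}\label{eq:ratio}
\frac{\Omega(A)}{\Omega(A')}\le C\,\beta^{|A|-|A'|}\prod_{x\in A\setminus A'}\lambda_x .
\end{equation}

\emph{Opening a root.} The old coefficients are unchanged. Every new one vanishes, since $\phi_i$ has mean zero for $i\ge1$.

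\emph{Opening a brood of $x$.} The old coefficients are again unchanged. Let $N$ consist of $x$ and the new brood, and consider $\ba$ whose support meets the brood. We average over the new labels given $\sigma_x$. There are two cases.

Suppose that $A\cap N$ is a single child $y$. Then $X(\ba)=\nu_{\ba_y}X(\bb)$, where $\bb$ is obtained by moving the index $\ba_y$ to $x$. Adding the edge $xy$ to a valid set shows that $W(A)\ge w_yW(A')$. So $\Lambda_\ba\le\theta^{2p}w_y^{1-p}\Lambda_\bb$, while $\Omega(A)\le\e^2(\lambda_y/\lambda_x)\Omega(A')$. The pair $(\bb,y)$ determines $\ba$. By~\eqref{eq:split}, the charge to $\bb$ from this case is at most $\frac12f\,\one[x\in A']$, where $f$ is the sum of $f_y$ over the brood.

Suppose instead that $|A\cap N|\ge2$. Then $X(\ba)$ is a linear combination, with bounded coefficients, of the $q$ old coefficients $X(\bb)$ that agree with $\ba$ outside $N$. Adding all edges of the brood to a valid set shows that $W(A)\ge W(A')\prod_yw_y$, whether or not $x\in A'$. Moreover $|A|-|A'|$ is at least $2$ if $x\notin A'$, and at least $1$ otherwise. We have $w_y\ge1/(C\sqrt{h_x})$ and $h_y\le c_1h_x$. By~\eqref{eq:ratio}, the charge to $\bb$ from this case is at most
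\[
Ch_x^{kp}\big(\beta^2+\beta\,\one[x\in A']\big)\ \le\ \tfrac12f\,\one[x\in A']+C_1h_x^{m-1}\beta^2 .
\]
Here we used the inequality of arithmetic and geometric means and $f\ge1/(c_1h_x)$. This defines $C_1$.

In total, the term $\bb$ is multiplied by at most $1+z$, where $z=f\,\one[x\in A']+C_1h_x^{m-1}\beta^2$. The clocks have multiplied it by $\e^{-z}$. So $\Phi$ does not increase.

\emph{Reading $t$.} By~\eqref{eq:factor}, $X(\ba)$ increases by $Y=\sum_{u\in\mathcal R_t}\xi_{ut}Y_u$, where $Y_u$ is obtained by inserting $J(\sigma_u,\sigma_t)$ in the definition of $X(\ba)$. Expand the products of eigenfunctions at $u$ and $t$. This expresses $Y_u$ as a combination, with bounded coefficients, of those $X(\bb)$ for which
\begin{equation}\label{eq:near}
\bb\text{ agrees with }\ba\text{ outside }\{u,t\},\qquad \{u,t\}\subseteq A\cup A'.
\end{equation}
Let $v_u$ be the largest $W(A')$ among these $\bb$. Then $\Lambda(Y_u,v_u)\le C\sum_\bb\Lambda_\bb$.

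Any set that is valid for $A'+\partial F$ is also valid for $A+u+t+\partial F$. Indeed, at each of $u$ and $t$, either the two multiplicities agree or the latter is at least $2$. Hence $W(A)$ increases by at least $\sum_u\omega_{ut}v_u$. Put $V=\kappa v_u$ if $t$ hits $u$, and $V=(\kappa/n)\sum_uv_u$ if $t$ misses. The increase in $W(A)$ is then at least $V+\Exp V$.

If $t$ hits $u$, then $Y=Y_u$. If $t$ misses, then $Y^2\le\frac1n\sum_uY_u^2$ because $|\mathcal R_t|\le n/3$, and H\"older's inequality gives $\Lambda(Y,V)\le\frac Cn\sum_u\Lambda(Y_u,v_u)$. By Lemma~\ref{lem:two}, the conditional expectation of the new $\Lambda_\ba$ is at most
\[
\Lambda_\ba+\frac Cn\sum_{u\in\mathcal R_t}\ \sum_{\bb\text{ as in \eqref{eq:near}}}\Lambda_\bb .
\]

Now fix $\bb$. In~\eqref{eq:ratio}, each node $x\in\{u,t\}$ contributes at most $1/\beta$ if $x\in A'$, and $\beta\lambda_x$ otherwise. Also $|A'|\le n\beta^2/D$ and $\sum_u\lambda_u\le T\le n/D$. So the charge to $\bb$ is at most
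\[
\frac Cn\Big(\frac{\one[t\in A']}{\beta}+\beta\lambda_t\Big)\Big(\frac{|A'|}{\beta}+\beta\sum_u\lambda_u\Big)
\le\frac{2C}{D}\big(\one[t\in A']+\lambda_t\beta^2\big).
\]
Choose $D\ge2C$. The clocks have multiplied the term by $\exp(-\one[t\in A']-\lambda_t\beta^2)$, which pays for this charge.
\end{proof}

\section{Summing over Loops}\label{sec:loops}

We now bound $W$ at the end of the process. Add one last round of links, joining every pair of open nodes with weight $\kappa/n$. Let $W^+$ be the sum~\eqref{eq:W} for $A=\emptyset$ with this round included, so that
\begin{equation}\label{eq:Wplus}
W^+=W(\emptyset)+\frac\kappa n\sum_{|A|=2}W(A).
\end{equation}

\begin{lemma}\label{lem:loops}
If $\kappa$ is small enough in terms of $\rho$, and $T\le n/3$, then $\Exp_\PP\log W^+\le C\delta$.
\end{lemma}

\begin{proof}
We define three kinds of walks. A \emph{step} descends the forest from a node, crosses a link, and then climbs. Either vertical part may be empty. A \emph{route} is a nonempty sequence of consecutive steps, and it is \emph{closed} if it ends where it began. The weight of a walk is the product of the weights of its edges and links. A step with $j$ forest edges makes $j+2$ \emph{visits} to nodes. Fix $\eta>0$ with $\e^\eta\rho<1$. The \emph{boosted} weight of a route is its weight times $\e^\eta$ for each visit.

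\emph{A norm bound.} Consider the following matrices, indexed by open nodes. Let $U_{xy}=\e^\eta w_y$ if $y$ is a child of $x$, and $U_{xy}=0$ otherwise. The rows of $U$ have disjoint supports, so $\|U\|\le\e^\eta\rho<1$ by~\eqref{eq:split}. Put $K=\sum_{j\ge0}U^j$.

Let $E_{xy}$ be the total weight of links joining $x$ and $y$. A node hits at most once. It is also hit at most once, because it then leaves $\mathcal R_t$. So the symmetric matrix $E$ has row sums at most $\kappa(2+4T/n)\le4\kappa$.

The total boosted weight of routes from $y$ to $y'$ is the entry $G_{yy'}$ of
\[
G=\sum_{j\ge1}\big(\e^{2\eta}KEK^{\mathsf T}\big)^j .
\]
We fix $\kappa$ so small that $\|G\|\le\eta(1-\rho)$. This bound holds whatever the strategy has done.

Every principal submatrix of $G$ has a row whose sum is at most $\|G\|$, since this is true of the average row. By removing such rows one at a time, we obtain a total order $\preceq$ on the nodes with
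\begin{equation}\label{eq:order}
\sum_{y'\succeq y}G_{yy'}\le\eta(1-\rho)\qquad\text{for every }y .
\end{equation}

\emph{Decorations.} A \emph{branch at $z$} consists of a climb from $z$ to a node $y$, followed by a route from $y$ to some $y'\succeq y$. A \emph{decorated} route or branch carries, at each visit of its route, a finite set of decorated branches at the visited node. The nesting has finite depth, and weights multiply.

The decorated branches at any $z$ have total weight at most $\eta$. To see this, induct on the depth of nesting. The possible decorations at one visit have total weight at most $\e^\eta$, which is the boost. A climb of length $j$ has weight at most $\rho^j$. Summing over $j$ and using~\eqref{eq:order} gives $\eta$. It follows that the decorated versions of a route have total weight at most its boosted weight.

\emph{Decomposing a term of $W^+$.} Fix $F$ with $\Pi(\partial F)>0$, and an optimal valid set $S$. An even number of marks in a tree can be paired by edge-disjoint paths. If a component of $S$ has an odd number of marks, it has at least three. Set one aside, pair the others, and join it to the nearest of the resulting paths. This divides the marks into \emph{blocks} of size two or three. Each block is connected by a path or by a tripod, whose legs may have length zero. These connections are edge-disjoint subsets of $S$.

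View the blocks as the vertices of a multigraph whose edges are the links of $F$. All degrees are $2$ or $3$. Choose a maximal family of vertex-disjoint cycles, counting loops and double edges as cycles, and call their blocks \emph{built}. The unbuilt blocks span no cycle. So any unused link extends in both directions, through unbuilt blocks, to a path whose ends lie in built blocks. Call this path an \emph{ear}, declare its interior blocks built, and repeat until all links are used. Each end of an ear is the third mark of a tripod whose other two marks are already in use.

Wherever a cycle or an ear passes through a block, follow the forest path between the two marks it uses. Such a path climbs and then descends, and we cut it at its top. Each cycle thereby becomes a closed route. At each end of an ear, follow the third leg of the tripod to its center, which an earlier route has visited. Cutting these two legs at their tops turns the ear into a route from some $y$ to some $y'$, together with two climbs leading from the centers to $y$ and $y'$. Reverse the ear if necessary so that $y\preceq y'$, and drop the climb to $y'$. What remains is a branch at the first center.

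We have assigned to $F$ a set of decorated closed routes, from which $F$ can be recovered. No edge of $S$ is used twice, and every $w_y$ is at most $1$. So the weight of this set is at least the term of $F$ in $W^+$. Therefore
\[
W^+\le\exp(\Sigma),
\]
where $\Sigma$ is the total boosted weight of closed routes whose links belong to distinct rounds. Each such route is counted once, up to rotation and reversal.

\emph{The latest link.} Let $\Gamma=K^{\mathsf T}(I+G)K$, so that $\|\Gamma\|\le C$. Let $\Gamma^{(t)}$ be the same matrix, formed just before $t$ is read. Entrywise, $\Gamma^{(t)}\le\Gamma$. The closed routes whose latest link is $(u,t)$ contribute at most $\e^{2\eta}\omega_{ut}\Gamma^{(t)}_{ut}$ to $\Sigma$. Under $\PP$, the conditional mean of $\omega_{ut}$ given the past is at most $C/n$. The links of the last round also have weight at most $C/n$. Hence
\[
\Exp_\PP\Sigma\le\frac Cn\,\Exp_\PP\sum_{x,y}\Gamma_{xy}\le\frac{CT}{n}. \qedhere
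\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Jensen's inequality and Lemma~\ref{lem:potential},
\[
\Exp_\PP\log\frac{L^{2p-1}}{W(\emptyset)^{p-1}}\le\log\Exp_\QQ\frac{L^{2p}}{W(\emptyset)^{p-1}}\le C\delta .
\]
With Lemma~\ref{lem:loops}, this bounds the Kullback--Leibler divergence:
\begin{equation}\label{eq:KL}
\Exp_\PP\log L\le C\delta .
\end{equation}
Pinsker's inequality now bounds the advantage by $C\sqrt\delta$. The simulation and the halting rule add $o(1)$.

For the labeling, write $O_\PP$ and $o_\PP$ for orders of magnitude in $\PP$-probability. By~\eqref{eq:KL}, a quantity that is bounded in probability under $\QQ$ is also bounded in probability under $\PP$. So Lemma~\ref{lem:potential} gives $\sum_{|A|=2}\Lambda_\ba=O_\PP(n)$. Lemma~\ref{lem:loops} and~\eqref{eq:Wplus} give $\sum_{|A|=2}W(A)=O_\PP(n)$. Since $X(\ba)^2=\Lambda_\ba^{1/p}W(A)^{1-1/p}$, H\"older's inequality yields
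\[
\sum_{\ba:\,|A|=2}X(\ba)^2=O_\PP(n).
\]
Also $1/L=O_\PP(1)$, as holds for any likelihood ratio.

Let $S$ be any set of seen names determined by the data, and let $i\ge1$. Represent each name by one node. By Cauchy--Schwarz, the posterior second moment of $\sum_{v\in S}\phi_i(g_v)$ is at most
\[
Cn+\frac{2n}{L}\Big(\sum_{|A|=2}X(\ba)^2\Big)^{1/2}=O_\PP(n^{3/2}).
\]
So this sum is $o_\PP(n)$. The sum of $\phi_i(g_v)$ over all vertices is zero, so its sum over unseen vertices is also $o_\PP(n)$. Given the data and the labels of the open nodes, the remaining labels are arranged uniformly at random among the unseen vertices. The sum over any set of unseen vertices determined by the data is therefore $o_\PP(n)$ as well. Apply these bounds to the classes of $\hat g$. Since $\one[g_v=a]-\pi_a$ is a linear combination of the $\phi_i(g_v)$ with $i\ge1$, the correlation tends to zero.
\end{proof}

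\section{On and Beyond the Second Circle}

Both algorithms count collisions, as in~\cite{gr,ckkmp}. Fix a small $\delta>0$ and then a large integer $R$. Make each vertex a \emph{seed} independently with probability $\epsilon=\delta c^{-R}$, and query every vertex within distance $R$ of a seed. The constants $C$ in this section do not depend on $R$.

We use the standard local limit of the model. Neighborhoods of fixed radius converge to the labeled tree of Section~\ref{sec:forest}, and empirical averages of local statistics that grow at most polynomially in the neighborhood size converge to their expectations. In particular, with high probability we make at most $C\delta n$ queries. In the limit, the shape of the tree and the seeds are independent of the label of the root, and the labels then propagate by $P$ along each path.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
A cycle of length $j$ has distinct vertices $v_1,\dots,v_j$ and distinct edges $e_1,\dots,e_j$, with $v_i,v_{i+1}\in e_i$ cyclically. For $2\le r\le R$, let $Y_r$ count the cycles of length $2r$ in which some $v_i$ is joined to a seed by a path of length $R-r$ that uses no edge of the cycle. The algorithm sees all these cycles.

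We follow the cycle count of~\cite{mns1}. Two vertices with labels $a$ and $b$ lie in $(1+o(1))cP_{ab}/(\pi_bn)$ common edges on average. So the expected number of cycles of length $2r$ tends to $\mathrm{tr}\,(cP)^{2r}/(4r)$. Collections of distinct cycles that overlap contribute $o(1)$ to factorial moments. The trees hanging from disjoint cycles are asymptotically independent, with shapes that do not depend on the labels. Hence the $Y_r$ converge to independent Poisson variables. Their means are $m_r$ in the null model and $m_r(1+\sum_{i\ge1}\nu_i^{2r})$ in the block model, where
\[
m_r=\frac{c^{2r}}{4r}\,\big(1-\Exp(1-\epsilon)^Z\big).
\]
Here $Z$ is the total size of generation $R-r$ in $2r$ independent trees.

We have $\epsilon\,\Exp Z=2r\delta c^{-r}\le C\delta$ and $\Exp Z^2\le C(\Exp Z)^2$. For small $\delta$ it follows that $1-\Exp(1-\epsilon)^Z\ge\epsilon\,\Exp Z/2$, so $m_r\ge\delta c^r/4$. Since $c\theta^4\ge1$,
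\[
s:=\sum_{r=2}^Rm_r\theta^{4r}\ge\delta(R-1)/4 .
\]
Consider the statistic $\sum_r\theta^{2r}(Y_r-m_r)$. Its limit law has mean $0$ in the null model and mean at least $s$ in the block model. Its variance is at most $qs$ in both. Comparing it with $s/2$ gives limiting error probabilities at most $4q/s$. Now let $\delta\to0$ and $\delta R\to\infty$ sufficiently slowly with $n$, and abort if the number of queries exceeds $\sqrt\delta\,n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $V_0$ be the set of vertices at distance less than $R$ from the seed set. For each seed $j$, let $S_j$ consist of the vertices at distance $R$ from $j$ and more than $R$ from every other seed. These disjoint sets are determined by the edges meeting $V_0$. In the local limit, a vertex at distance $R$ from $j$ has on average at most $Cc^R$ vertices within distance $R$. So $\Exp|S_j|\ge c^R/2$ for small $\delta$.

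Let $\gamma=(1-|V_0|/n)^{k-2}$, which is at least $1/2$ with high probability. Let $H_{jl}$ be the number of triples $(e,u,v)$ in which $e$ is an edge disjoint from $V_0$, and $u\in S_j$ and $v\in S_l$ are distinct members of $e$, minus $\gamma c|S_j||S_l|/n$. The algorithm can compute $H$. Put $M^i_j=\sum_{v\in S_j}\phi_i(g_v)$, and write $\|H\|_\square$ for the maximum of $x^{\mathsf T}Hy$ over sign vectors $x,y$.

Condition on the labels, the seeds and the edges meeting $V_0$. The label frequencies outside $V_0$ tend to $\pi$. So, up to an error $o(n)$ in $\|\cdot\|_\square$, the conditional mean of $H$ is
\[
\bar H=\frac{\gamma c}{n}\sum_{i\ge1}\nu_i\,M^i(M^i)^{\mathsf T}.
\]
We bound the noise in this norm, as in~\cite{gv}. For fixed signs, $x^{\mathsf T}Hy$ is a constant plus a sum of independent terms bounded by $k^2$, with total variance at most $C\delta^2n$. There are $(1+o(1))\epsilon n$ seeds. By Bernstein's inequality and a union bound, for large $R$ we have with high probability
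\[
\|H-\bar H\|_\square\le C(\delta\sqrt\epsilon+\epsilon)\,n\le C\delta^{3/2}c^{-R/2}\,n .
\]

For the signal, suppose $|\nu_1|=\theta$ and take the bounded test vector $x_j=\phi_1(g_j)$. In the local limit, $x\cdot M^i/(\epsilon n)$ tends to $\nu_1^R\,\Exp|S_j|$ for $i=1$, and to $0$ for $i>1$. Thus $\|\bar H\|_\square\ge\delta^2\theta^{2R}n/C$. The ratio of signal to noise is at least $\sqrt{\delta(c\theta^4)^R}/C$, which is as large as we like for large $R$.

Alon and Naor~\cite{an} give a polynomial-time algorithm that, for any real matrix $H$, finds sign vectors with $x^{\mathsf T}Hy$ at least an absolute constant times $\|H\|_\square$. For these vectors, $x^{\mathsf T}\bar Hy=\Omega(n)$. Since $|y\cdot M^i|\le Cn$, some $i\ge1$ has $|x\cdot M^i|=\Omega(n)$. The local limit also gives $\sum_jM_j^i=o(n)$. So the sum of $\phi_i(g_v)$ over $\bigcup_{j:x_j=1}S_j$ has magnitude $\Omega(n)$. Labeling this set $1$ and all other vertices $2$ gives positive correlation. Finally, replace $\delta$ by $\delta/C$ to meet the query budget.
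\end{proof}

\section{Cuts and Colorings in the Worst Case}

We now prove Theorem~\ref{thm:cut}. For each problem we choose a model with equal groups and $c\theta^4<1$. The block model gives instances of the first kind, and the null model gives instances of the second.

Two adjustments are common to all cases. To bound the degrees, delete each edge that contains a vertex of degree above a large constant $\Delta_0$, or that shares two vertices with another edge. With high probability this removes an arbitrarily small fraction of the edges. A query to the result can be answered with at most $1+(k-1)\Delta_0$ queries to the original. To handle every $n$, add a bounded number of isolated vertices. An algorithm that is correct with probability $2/3$ would then have advantage $1/3-o(1)$, so Theorem~\ref{thm:main}(a) forces it to make $\Omega(n)$ queries.

In the null model we condition on the number of edges, which is $(1+o(1))dn/k$. Up to $o(1)$ in total variation, the edges are then independent uniform $k$-sets.

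\emph{Part (a).} Take $q=2$, $k=4$ and $d=26.9$. Let $\psi=8/3$ on quadruples with two vertices in each group, and $\psi=0$ otherwise. Two members of an edge then have the same label with probability $1/3$. So $\theta=1/3$ and $c\theta^4=80.7/81<1$. Replace each hyperedge by a clique on its four vertices. In the block model, the hidden partition cuts four of the six edges of every clique, which is $2/3$ of all edges.

In the null model, fix a cut with a fraction $x$ of the vertices on one side, and put $z=x(1-x)\le1/4$. A random clique has $0$, $3$ or $4$ cut edges. Up to $o(1)$, it has four with probability $6z^2$ and at least three with probability $4z-2z^2$. Both probabilities increase with $z$. So the number $Y$ of its cut edges satisfies
\[
\Exp\,\e^{Y/2}\le\frac{3\e^2+4\e^{3/2}+1}{8}+o(1)<5.1368 .
\]
Take a union bound over the $2^n$ cuts. With high probability, the average number of cut edges per clique is at most
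\[
2\Big(\frac{4\log2}{26.9}+\log5.1368\Big)<3.4791
\]
for every cut. This is strictly less than $3.48=6\times0.58$, which leaves room for the deletions.

\emph{Part (b).} Take $q=k=2$, $\theta=2.01\epsilon$ and $c=0.99\,\theta^{-4}$. Let $\psi=1-\theta$ within groups and $\psi=1+\theta$ between them. The hidden partition cuts a fraction $(1+\theta)/2+o(1)$ of the edges, which exceeds $1/2+\epsilon$. In the null model, Hoeffding's inequality and a union bound show that every cut has a fraction at most
\[
\tfrac12+\sqrt{(\log2)/c}+o(1)<\tfrac12+3.4\,\epsilon^2 .
\]

\emph{Part (c).} Take $k=2$, with $\psi=0$ within groups and $\psi=q/(q-1)$ between them. The graph is $q$-colorable, and $\theta=1/(q-1)$. So we may take $c=15$ for $q=3$, and $c=80$ for $q=4$. In the null model, a fixed coloring with $Q$ colors makes each edge monochromatic with probability at least $1/Q-o(1)$. For $(c,Q)=(15,5)$ and $(c,Q)=(80,15)$,
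\[
\log Q+\frac c2\log\Big(1-\frac1Q\Big)<-0.05 .
\]
The binomial tail bound and a union bound therefore give a $\gamma>0$ such that, with high probability, every $Q$-coloring has at least $2\gamma n$ monochromatic edges. We choose $\Delta_0$ so that fewer than $\gamma n$ edges are deleted. \qed

\section{Conclusion}

For the sparse block models considered here, two circles in the spectrum of the non-backtracking matrix mark two different transitions. The circle of radius $\sqrt c$ marks where the spectral method succeeds on the whole network. The circle of radius $c^{3/4}$ marks where detection from a vanishing fraction of the network becomes possible, by any method. Inside it, no choice of what to read next reduces the cost below a positive fraction. Applied to planted cuts, this barrier separates what sublinear algorithms can approximate from what semidefinite programming can.

Several questions remain open. Our constant $\delta_0$ is small, and we have not found the exact fraction that must be read between the two circles. At $\mu=c^{3/4}$ we settled detection but not labeling. The proof uses high moments of the degree distribution, so networks with heavy-tailed degrees would need a further idea. Finally, the ratio $0.87$ comes from one simple model and a union bound, and we do not know the best ratio for Max-Cut achievable with $o(n)$ queries.

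\end{document}
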